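\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\rnd}{\operatorname{round}}
\newcommand{\eos}{\hfill\ensuremath{\blacktriangle}}
\newcommand{\eop}{\hfill\ensuremath{\blacksquare}\medskip}

\title{Exact values and signs of sums of products\\ of floating point expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expansion is an unevaluated sum of floating point numbers. When exponents
are unbounded, multiplying expansions can create far more terms than either
the input or the answer has. We give two algorithms that avoid this.
The first finds the exact value of a program with $s$ additions, subtractions
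and multiplications in time nearly linear in $N+sK$, where $N$ and $K$ count
the nonzero signed binary digits of the input and of the result.
The second finds the sign of a sum of products of two expansions in time nearly
linear in $N$, however long the result is. It lowers the number of terms needed
for the sign of an $n\times n$ floating point determinant from $n!$ to about
$\sqrt{2^n n!}$. Both algorithms are randomized with bounded error and use
integer arithmetic, and the bounds omit factors polynomial in the number of
bits of the exponents. We do not settle Demmel's conjecture that such
determinants cannot be evaluated accurately in polynomial time, but we show that
polynomial time for tridiagonal signs would give quasi-polynomial time for all
determinant signs.
\end{abstract}

\section{Introduction}

Suppose that we must locate a point $C$ with respect to the line through $A$ and
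$B$, and that the coordinates come from earlier exact computations. Each
coordinate is then an \emph{expansion}: a list of floating point numbers which
stands for its exact sum \cite{Priest,Shewchuk}. If the lists have $T$ terms,
the usual exact test forms about $T^2$ partial products. Any method that writes
down the products may need that many. For instance, the test for the points
$(0,0)$, $(x,y)$ and $(2x,2y)$ involves $xy$, whose nonzero bits can form $T^2$
widely separated groups. An adaptive method cannot stop early here, because
everything cancels. We show that this test can always be decided, with a small
probability of error, in time nearly linear in $T$.

In algebraic terms, we want the sign or the value of
\[
S=\sum_{i=1}^n\prod_{j=1}^{d}x_{ij},
\]
where the $x_{ij}$ are expansions. Mascarenhas \cite{Masc} treats the case in
which each factor is one floating point number. He splits every product exactly,
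attaches an integer exponent to each piece so that underflow loses nothing, and
cancels positive pieces against negative ones. A determinant enters his
algorithm as a list of $n!$ products.

With arbitrary integer exponents we are in Demmel's \emph{long exponent model}
\cite{Demmel,DDHK}. Conversion to fixed point and the classical residue methods
\cite{BEPP} then take exponential time. Demmel showed that explicit sums of
products of floating point numbers can still be evaluated accurately in
polynomial time, and so can products of such sums. He conjectured that
determinants cannot, even tridiagonal ones. For the signs of determinants, and of
sums of products of expansions, the earlier methods that we know either pay for
the whole exponent range or, in the worst case, form all the terms.

We use the following conventions. A \emph{float} is a number $m2^e$, with the
integers $m$ and $e$ stored in binary and $|m|<2^p$. A \emph{digit} is a number
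$\pm2^e$. A float splits into at most $p$ digits, and the \emph{size} of an
expansion is its number of digits after this splitting. Its terms may overlap.
The \emph{weight} $\wt(Z)$ is the least number of digits with sum $Z$. It is
attained by the \emph{nonadjacent form} of $Z$, the unique representation whose
exponents differ pairwise by at least two \cite{Reit}. We are given an integer
$L\ge10$ such that all input digits have $|e|<2^{L-1}$. Time is counted in bit
operations on a random access machine, and
\[
\Ot(X):=X\,(L+\log X)^{O(1)}.
\]
Our randomized algorithms stop within the stated time with the right answer with
probability at least $3/4$, on every input. A majority vote over independent
runs makes the probability of failure exponentially small.

Section \ref{sec_short} shows that a result of small weight can be computed
quickly, even when the intermediate results have exponential weight.
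Section \ref{sec_long} finds signs with no assumption on the weight.
Section \ref{sec_many} relates two special cases to general determinants.
The proofs are in Section \ref{sec_proofs}.

The closest earlier work concerns sparse polynomials. They can be interpolated
from their residues modulo $t^q-1$ \cite{GS} and multiplied in time nearly linear
in the size of input and output \cite{Nakos,GGP}. Their exponents can be read
from the congruence $(1+M)^u\equiv1+uM \pmod{M^2}$ \cite{AR,GGPR}. We use these
ideas in Section \ref{sec_short}, but the results do not transfer by writing $t$
for $2$. That substitution turns $xy+xy-(2x)y=0$ into $(2-t)x(t)y(t)$, which may
have quadratically many terms. What is new in that section is a reconstruction
that works in the presence of carries. Section \ref{sec_long} combines the search
in Nisan's protocol for the sign of a sum \cite{Nisan}, the evaluation of
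truncated products by partial sums \cite{Giorgi,GGP}, and the splitting of
Horowitz and Sahni \cite{HS}. Testing only whether $S=0$, by reduction with a
random modulus, is classical \cite{Schonhage}.

Our results are asymptotic and concern wide exponent ranges. Unlike the
algorithm in \cite{Masc}, ours read the exponents and use integer arithmetic.
We have not implemented them, and we claim no speedup in a fixed IEEE format.

\section{Short values}
\label{sec_short}

A \emph{program} is a sequence of $s\ge1$ additions, subtractions and
multiplications, each applied to input expansions or to earlier results. Let $Z$
be its last result. In this section we assume that the exponents in the
nonadjacent form of $Z$ also satisfy $|e|<2^{L-1}$. After multiplication by
$2^{2^{L-1}}$, this form is
\[
Z=\sum_i\sigma_i2^{f_i},\qquad \sigma_i=\pm1,\qquad 0\le f_i<2^L,\qquad
f_{i+1}\ge f_i+2 .
\]
For now, suppose that we know a bound $K\ge\wt(Z)$, with $1\le K\le2^L$.

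A \emph{position} is an integer $e$ with $0\le e\le E:=2^{L+1}$. Its
\emph{window} is the set of integers in $[e-4L,e)$. We write $\|x\|$ for the
distance from $x$ to the nearest integer. The digits in the window nearly
determine $Z/2^e$ modulo one:
\begin{equation}
\label{window}
\|Z/2^e-y(e)\|\le2^{-4L}\qquad\text{for}\qquad
y(e):=\sum_{e-4L\le f_i<e}\sigma_i2^{f_i-e}.
\end{equation}

For a prime $q>4L$, let $M:=2^q-1$. We run the program modulo $M^2$, where $2$
is invertible. For $0\le r<q$, let $\alpha_q(r)$ and $\beta_q(r)$ be the numbers
\[
\frac{2^{-r}Z \bmod M}{M}\qquad\text{and}\qquad\frac{2^{-r}Z\bmod M^2}{M^2},
\]
truncated to $2L$ binary places. Reduction modulo $M$ winds the digits of $Z$
around a circle of length $q$. We call $q$ \emph{clean} at $e$ if no outside
digit lands on the window of $e$, that is, if every $f_i$ congruent modulo $q$ to
an element of the window belongs to the window.

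\begin{lemma}
\label{lem_clean}
At any position $e$, all but at most $4KL^2$ primes $q>4L$ are clean. If $q$ is
clean at $e$ and $e=qv+r$ with $0\le r<q$, then $0\le v<2^{L-1}$ and
\[
\|\alpha_q(r)-y(e)\|\le2^{2-2L},\qquad
\|\beta_q(r)-(v-1)\,y(e)\|\le2^{2-2L}.
\]
\eos
\end{lemma}

The first bound lets us inspect $Z$ at any position. Given a list $\mathcal Q$ of
primes, consider the numbers $\alpha_q(e\bmod q)$ for $q$ in $\mathcal Q$. Let
$\varphi(e)$ be the first of them that is within $1/100$, modulo one, of more than
half of them, reduced to $[-1/2,1/2]$. If there is none, the algorithm gives up.
We call $e$ \emph{loud} if $|\varphi(e)|\ge1/4$.

There are exponentially many positions, and the second bound tells us where to
look. It does not always determine $v$: inside a periodic string of digits with
$y(e)\approx1/3$ it reveals only $v\bmod3$. It does determine $v$ at the low end
of a cluster of digits, where $2^Ly(e)$ is an odd integer. Algorithm
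\ref{alg_value} therefore locates the low ends and walks upward from them.

\begin{algorithm}[h]
\caption{The exact value of a program, given $K\ge\wt(Z)$}
\label{alg_value}
\begin{algorithmic}[1]
\State $\mathcal Q\gets$ the first $40KL^2$ primes above $4L$
\State in the randomized version, replace $\mathcal Q$ by $10L$ independent
uniform samples from it
\For{each $q$ in $\mathcal Q$}
  \State run the program modulo $(2^q-1)^2$ and tabulate $\alpha_q$, $\beta_q$
  \For{$r=0,\dots,q-1$}
    \State $a\gets\rnd(2^L\alpha_q(r))$, \ $b\gets\rnd(2^L\beta_q(r))$
    \If{$a$ is odd}
      \State $v\gets(1+ba^{-1})\bmod2^L$, and $q$ proposes $qv+r-L+1$
    \EndIf
  \EndFor
\EndFor
\State $\mathcal W\gets$ the positions proposed by more than half of the entries
of $\mathcal Q$
\While{$\mathcal W$ has an unvisited element $e$}
  \State visit $e$; if it is loud, add the positions among $e+1,\dots,e+3L$ to
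  $\mathcal W$
\EndWhile
\State let $\psi=\varphi$ on $\mathcal W$ and $\psi=0$ elsewhere
\State \Return the nonzero terms of
$\sum_{e=0}^{E-1}\rnd\bigl(2\psi(e+1)-\psi(e)\bigr)\,2^e$
\end{algorithmic}
\end{algorithm}

\begin{theo}
\label{thm_value}
Consider a program with $s$ operations, inputs of total size $N$ and result $Z$.
Assume that the exponents of the input digits and of the nonadjacent form of $Z$
have absolute value below $2^{L-1}$.
\begin{itemize}
\item[(a)] A randomized algorithm finds the nonadjacent form of $Z$ in time
$\Ot(N+sK)$, where $K=1+\wt(Z)$. It does not need to know $K$.
\item[(b)] Given an integer $K\ge\max\{1,\wt(Z)\}$, a deterministic algorithm
finds it in time $\Ot(K(N+sK))$. \eos
\end{itemize}
\end{theo}

\begin{cor}
\label{cor_value}
Let $K$ be one plus the weight of the result.
\begin{itemize}
\item[(a)] A fixed integer polynomial, such as $xy$, can be evaluated exactly at
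expansions of total size $N$ in randomized time $\Ot(N+K)$.
\item[(b)] The exact determinant of an $n\times n$ matrix of floats can be found
in randomized time $\Ot(n^2p+n^4K)$.
\item[(c)] Given a program with $s$ operations whose only input is $1$, and a
bound $K'\ge K$, the sign of its result can be found deterministically in time
$(sK')^{O(1)}$. \eos
\end{itemize}
\end{cor}

Without the bound on the weight, the problem in (c) is PosSLP \cite{ABKM}, for
which no polynomial time algorithm is known. A different tractable case, defined
by the prime factors of the result, appears in \cite{Meiburg}.

\section{Signs of long values}
\label{sec_long}

We now make no assumption on the weight, and begin with
\[
S=\sum_{i=1}^n x_iy_i,
\]
where the $x_i$ and $y_i$ are nonempty expansions of total size $N$. After
scaling, all their exponents lie in $[0,2^L)$. The number $S$ is a sum of at most
$B:=N^2$ terms $\sigma\tau2^{a+b}$, where $\sigma2^a$ is a digit of some $x_i$
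and $\tau2^b$ is a digit of $y_i$. We never list these terms. For
$0\le k\le E=2^{L+1}$, define the integer
\[
H_k:=\sum_{a+b\ge k}\sigma\tau\,2^{a+b-k},
\]
where the sum runs over the terms with $a+b\ge k$. Thus $H_0=S$ and $H_E=0$.

\begin{lemma}
\label{lem_head}
If $|H_k|>B$ then $S$ has the sign of $H_k$. If $|H_{k+1}|\le B$ then
$|H_k|\le3B$. For an odd prime $\ell$ with $O(L+\log N)$ bits, $H_k\bmod\ell$ can
be computed in time $\Ot(N)$. \eos
\end{lemma}

So there is either a small $S$, or a $k$ for which $H_k$ is large enough to have
the right sign and small enough to be read from one residue. Algorithm
\ref{alg_sign} finds such a $k$ by bisection. This does not require $|H_k|$ to be
monotone. We write $h_k$ for the residue of $H_k$ in $(-\ell/2,\ell/2)$, and $c$
for a large absolute constant.

\begin{algorithm}[h]
\caption{The sign of $\sum x_iy_i$}
\label{alg_sign}
\begin{algorithmic}[1]
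\State $\ell\gets$ a random prime with $c\lceil L+\log_2N\rceil$ bits
\If{$|h_0|\le B$} \Return the sign of $h_0$ \EndIf
\State $lo\gets0$, \ $hi\gets E$
\While{$hi>lo+1$}
  \State $k\gets\lfloor(lo+hi)/2\rfloor$
  \State \textbf{if} $|h_k|>B$ \textbf{then} $lo\gets k$ \textbf{else} $hi\gets k$
\EndWhile
\State \Return the sign of $h_{lo}$
\end{algorithmic}
\end{algorithm}

\begin{theo}
\label{thm_sign}
For expansions $x_i,y_i$ of total size $N$, Algorithm \ref{alg_sign} finds the
sign of $\sum x_iy_i$, in $\{-1,0,1\}$, in randomized time $\Ot(N)$. \eos
\end{theo}

For longer products we multiply out each half and omit the last multiplication,
which is the one that creates most of the terms.

\begin{cor}
\label{cor_sign}
Randomized algorithms find
\begin{itemize}
\item[(a)] the sign of a sum of $n$ products of $d$ expansions, each with at most
$T$ floats, in time $\Ot(ndp\,T^{\lceil d/2\rceil})$;
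\item[(b)] the sign of the determinant of an $n\times n$ matrix of floats in time
$\sqrt{2^n\,n!}\;(npL)^{O(1)}$. \eos
\end{itemize}
\end{cor}

Table \ref{tab} shows what part (a) gives for some common predicates.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
predicate & multiplying out & Corollary \ref{cor_sign}\\ \hline
side of a line & $T^2$ & $T$\\
side of a plane & $T^3$ & $T^2$\\
side of a circle & $T^4$ & $T^2$\\
side of a line, for the intersection of two lines & $T^4$ & $T^2$
\end{tabular}
\caption{Cost for points whose coordinates have $T$ floats, up to factors
polynomial in $p$, $L$ and $\log T$.}
\label{tab}
\end{table}

\section{Many factors}
\label{sec_many}

The cost in Corollary \ref{cor_sign} is still exponential in the number of
factors. Two special cases look easier. One is the comparison of just two
products of expansions, each of which can be evaluated to high relative accuracy
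in polynomial time \cite{Demmel}. The other is the tridiagonal determinant. A
polynomial time algorithm for either would greatly improve our bound for all
determinants.

\begin{theo}
\label{thm_red}
The following implications hold both for deterministic and for randomized
algorithms.
\begin{itemize}
\item[(a)] If two products of arbitrarily many expansions can be compared in
polynomial time, then the sign of an $n\times n$ determinant of floats can be
found in time $n^{O(\sqrt n)}(pL)^{O(1)}$.
\item[(b)] If the sign of a tridiagonal determinant of floats can be found in
polynomial time, then the sign of an $n\times n$ determinant of floats can be
found in time $n^{O(\log n)}(pL)^{O(1)}$. \eos
\end{itemize}
\end{theo}

The reason is that a long exponent can play the role of an infinitesimal at
little cost, so limit constructions from algebraic complexity become reductions.
Part (a) adapts the depth reduction in \cite{Koiran} and Kumar's idea of
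approximating a polynomial by a difference of two products \cite{Kumar}.
Part (b) adapts the simulation of formulas by $2\times2$ matrices due to
Bringmann, Ikenmeyer and Zuiddam \cite{BIZ}. We do not know whether either
hypothesis holds.

\section{Proofs}
\label{sec_proofs}

We use nearly linear integer multiplication and division, Chebyshev's bounds on
the number of primes, and the fact that a random $b$ bit prime can be drawn in
time $b^{O(1)}$ with exponentially small probability of failure. We also use the
construction of Mahajan and Vinay \cite{MV}. It computes the determinant of an
$n\times n$ matrix $A$ with $O(n^4)$ additions, subtractions and multiplications.
It also writes $\det A$, in polynomial time, as an entry of a product of $O(n)$
matrices of order $n^{O(1)}$, whose entries are $0$, $\pm1$ or entries of $A$.

\medskip\noindent
{\bf Proof of Lemma \ref{lem_clean}.}
A prime that is not clean at $e$ divides a nonzero difference $f_i-j$ with $j$ in
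the window. There are at most $4KL$ such differences. Each has absolute value at
most $2^{L+1}<4^L$, and hence fewer than $L$ prime factors above $4L$. This
proves the first claim.

Now let $q$ be clean at $e$. Since $q>40$, we have $0\le v\le E/q<2^{L-1}$. Write
\[
f_i-r=qu_i-\delta_i\qquad\text{with}\qquad1\le\delta_i\le q.
\]
Then $-q<qu_i<2^L+q$, so $|u_i-1|\le2^{L-1}$. As $2^q=1+M$,
\[
2^{f_i-r}=2^{q-\delta_i}(1+M)^{u_i-1}
\equiv2^{q-\delta_i}\bigl(1+(u_i-1)M\bigr)\pmod{M^2}.
\]
Put $\mu:=1/M\le2^{-4L}$. Before truncation, $\alpha_q(r)$ and $\beta_q(r)$ are
therefore congruent modulo one to
\begin{equation}
\label{sums}
(1+\mu)\sum_i\sigma_i2^{-\delta_i}
\qquad\text{and}\qquad
(1+\mu)\sum_i\sigma_i2^{-\delta_i}(u_i-1+\mu).
\end{equation}

If $f_i$ is in the window then $u_i=v$ and $\delta_i=e-f_i$. These indices
contribute
\[
y(e)+\mu\,y(e)\qquad\text{and}\qquad(v-1)\,y(e)+\mu(v+\mu)\,y(e)
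\]
to the two sums. Since $|y(e)|\le1$, the second summand in each expression is at
most $2^{-3L}$ in absolute value. For every other index we have
$f_i\equiv e-\delta_i\pmod q$, so $\delta_i>4L$ because $q$ is clean. Such an
index contributes at most $2^{-3L}$ in absolute value to either sum in
\eqref{sums}. Including the truncation, the total error is at most
$(K+1)2^{-3L}+2^{-2L}\le2^{2-2L}$. \eop

\noindent
{\bf Proof of Theorem \ref{thm_value}.}
Suppose first that $K$ is given. As $\wt(Z)\le2^L$, we may assume $K\le2^L$. Call
the list $\mathcal Q$ \emph{good} if, at every position, more than half of its
entries are clean. By Lemma \ref{lem_clean}, at most a tenth of the full list is
not clean at any one position, so the full list is good. The sample fails to be
good with probability at most
\[
(E+1)\,2^{10L}\,10^{-5L}\le2^{-4L}.
\]
Assume that $\mathcal Q$ is good.

\emph{The estimates.} At a position $e$, the values $\alpha_q(e\bmod q)$ from
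clean primes are within $2^{3-2L}<1/100$ of each other modulo one, so
$\varphi(e)$ exists. Any two majorities meet, so $\varphi(e)$ is within $1/100$
of one of these values. Lemma \ref{lem_clean} and \eqref{window} give
\begin{equation}
\label{phi}
\|\varphi(e)-Z/2^e\|\le1/50\qquad\text{at every position }e.
\end{equation}

\emph{The low ends.} Call $f_i$ a \emph{start} if no exponent of $Z$ lies in
$[f_i-3L,f_i)$. For a start $f$, let $e:=f+L$. The exponents in the window of $e$
are those in $[f,f+L)$, so $g:=2^Ly(e)$ is an odd integer. Let $q$ be clean at
$e$, with $e=qv+r$. Since $2^L2^{2-2L}<1/2$, Lemma \ref{lem_clean} shows that the
algorithm computes
\[
a\equiv g\qquad\text{and}\qquad b\equiv(v-1)g\pmod{2^L}.
\]
It thus recovers $v$, and $q$ proposes $e-L+1=f+1$. Hence $f+1$ is in the initial
set $\mathcal W$.

\emph{The walk.} By nonadjacency, $Z/2^{f_i+1}$ is congruent modulo one to
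$1/2+\theta$ with $|\theta|\le2^{-3}+2^{-5}+\cdots=1/6$. By \eqref{phi}, every
position $f_i+1$ is loud. If $f_i$ is not a start then $f_i\le f_{i-1}+3L$. By
induction on $i$, the final set $\mathcal W$ contains $f_i+1,\dots,f_i+3L+1$ for
all $i$. So if $e\notin\mathcal W$, no exponent lies in $[e-3L-1,e)$ and
$\|Z/2^e\|\le2^{-3L}$. It follows that \eqref{phi} holds with $\psi$ in place of
$\varphi$.

\emph{The output.} For each position choose an integer $m_e$ with
\[
|Z/2^e-m_e-\psi(e)|\le1/50.
\]
Then $m_e-2m_{e+1}$ is within $3/50$ of $2\psi(e+1)-\psi(e)$, so it is the
coefficient of $2^e$ in the output. The output telescopes to $m_0-2^Em_E$. Since
$|\psi|\le1/2$ and $Z$ is an integer with $|Z|<2^{E/2}$, we have $m_0=Z$ and
$m_E=0$. Thus the output is $Z$. Its coefficients have absolute value at most
two, and one upward scan, skipping the runs of zeros, puts it in nonadjacent
form.

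\emph{The cost.} The largest prime in the list is $q_{\max}=\Ot(K)$, and a sieve
finds the list in time $\Ot(K)$. An input digit $\pm2^{qu+r}$ with $0\le r<q$ is
congruent to $\pm2^r(1+uM)$ modulo $M^2$. By accumulating the numbers $\pm1$ and
$\pm u$ in two arrays indexed by $r$, we reduce an expansion of size $N'$ in time
$\Ot(N'+q)$. At most $2s$ inputs are used, so running the program costs
$\Ot(N+sq)$ per prime. Decreasing $r$ by one doubles, modulo one, the fractions
that define $\alpha_q(r)$ and $\beta_q(r)$. Each table can therefore be read from
the first $q+2L$ bits of one quotient, in time $\Ot(q)$.

Each prime makes at most $q_{\max}$ proposals, so initially
$|\mathcal W|\le2q_{\max}$. If no exponent lies in $[e-4,e)$ then
$\|Z/2^e\|\le1/24$, and $e$ is not loud by \eqref{phi}. So there are at most $4K$
loud positions, and at the end
\begin{equation}
\label{sizeW}
|\mathcal W|\le2q_{\max}+12KL=\Ot(K).
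\end{equation}
One value of $\varphi$ is found by sorting, in time $\Ot(|\mathcal Q|)$. The
output has a nonzero term at $e$ only if $e$ or $e+1$ is in $\mathcal W$. The
total time is $\Ot(|\mathcal Q|(N+sK))$. With the full list, this proves (b).

\emph{Unknown weight.} For (a), run the randomized version with
$K=1,2,4,\dots,2^L$, and abandon a run if it violates the first inequality in
\eqref{sizeW}. Accept an output $Z'$ if it agrees with $Z$ modulo a fresh random
prime with $4L$ bits. This test costs $\Ot(N+s+K)$. If $Z'\ne Z$ then $Z'-Z$ has
at most $E+2$ prime factors, whereas there are more than $2^{3L}$ primes to
choose from. So a wrong output is accepted with total probability at most
$(L+1)(E+2)2^{-3L}$. The first run with $K\ge\wt(Z)$ has a good list with
probability at least $1-2^{-4L}$. Adding the costs of the runs up to that one
proves (a). \eop

\noindent
{\bf Proof of Corollary \ref{cor_value}.}
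Consider an integer polynomial of degree $d$ whose coefficients have absolute sum
at most $2^\gamma$. Its value at the inputs is a multiple of $2^{-d2^{L-1}}$, and
its absolute value is at most $2^\gamma(N2^{2^{L-1}})^d$. So the hypothesis of
Theorem \ref{thm_value} holds once $L$ is increased by $O(\log(\gamma+d+N+2))$.
This gives (a). It gives (b) with $s=O(n^4)$, $d=n$ and $2^\gamma=n!$. In (c) the
result is an integer of absolute value at most $2^{2^s}$, so Theorem
\ref{thm_value}(b) applies with $L=s+10$. The sign of a nonzero number is that of
the top digit of its nonadjacent form. \eop

\noindent
{\bf Proof of Lemma \ref{lem_head}.}
The terms omitted from $H_k$ show that $|S-2^kH_k|\le B2^{k-1}$, which proves the
first claim. The second holds because $H_k-2H_{k+1}$ is a sum of at most $B$
signs. For the third, sort the digits of each $y_i$ and compute modulo $\ell$ all
the partial sums
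\[
Y_i(j):=\sum_{\tau2^b\text{ in }y_i,\ b\ge j}\tau2^b .
\]
There are at most $N$ nonempty ones altogether, and each power of two costs
$O(L)$ modular multiplications. Then
\[
H_k=2^{-k}\sum_{i=1}^n\ \sum_{\sigma2^a\text{ in }x_i}\sigma2^a\,Y_i(k-a).
\]
This sum has at most $N$ terms, and each $Y_i(k-a)$ is found by binary search.
\eop

\noindent
{\bf Proof of Theorem \ref{thm_sign}.}
Call a prime \emph{bad} if it divides a nonzero integer $H_k-h$ with $0\le k\le E$
and $|h|\le B$. These integers have absolute value at most $2B\,2^E$, so the
number of bad primes is at most
\[
(E+1)(2B+1)(E+\log_2(2B))=2^{O(L+\log N)}.
\]
If $c$ is large enough then $\ell>6B$, and $\ell$ is bad with probability at most
$1/8$. Assume that it is not bad. Then $|h_k|\le B$ if and only if $|H_k|\le B$.
Moreover, $h_k=H_k$ whenever $|H_k|\le3B$.

If $|h_0|\le B$ then $h_0=S$. Otherwise the loop maintains $|H_{lo}|>B$ and
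$|H_{hi}|\le B$, and after $L+1$ steps $hi=lo+1$. By Lemma \ref{lem_head},
$|H_{lo}|\le3B$, so $h_{lo}=H_{lo}$, and this number has the sign of $S$. Each
step costs $\Ot(N)$. \eop

\noindent
{\bf Proof of Corollary \ref{cor_sign}.}
For (a), divide each product into groups of $\lfloor d/2\rfloor$ and
$\lceil d/2\rceil$ factors, an empty group being $1$. Each group is a sum of at
most $T^{\lceil d/2\rceil}$ products of floats. Such a product has at most $dp$
digits, and a balanced tree of multiplications finds it in time $\Ot(dp)$. The
value of $L$ grows by $O(\log(d+1))$, and Theorem \ref{thm_sign} applies with
$N\le2ndp\,T^{\lceil d/2\rceil}$.

For (b), let $h=\lfloor n/2\rfloor$. The Laplace expansion along the first $h$
rows is a signed sum of $\binom nh$ products of two minors. Writing out these
minors takes
\[
\binom nh\bigl(h!+(n-h)!\bigr)\le\frac{2\,n!}{h!}\le2\sqrt{n\,2^n\,n!}
\]
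products of floats, because $n!\le2^nh!\,(n-h)!\le n2^n(h!)^2$. Now apply Theorem
\ref{thm_sign} as before. \eop

\noindent
{\bf Proof of Theorem \ref{thm_red}.}
Scale the matrix $A$ by a power of two so that its entries are integers. The sign
of $\det A$ is determined by the signs of the odd integers $2\det A\pm1$. Let $S$
be one of them, so that $|S|\ge1$.

(a) Cut the matrix product from \cite{MV} into $d=\lceil\sqrt n\rceil$ blocks of
$O(\sqrt n)$ consecutive factors and multiply out each block. Summing over the
indices between the blocks, we obtain
\[
S=\sum_{i=1}^m\prod_{j=1}^dx_{ij},\qquad m=n^{O(\sqrt n)},
\]
where each $x_{ij}$ is an expansion of size $n^{O(\sqrt n)}p$. Choose powers of
two $R$ and $X$ with
\[
R\ge\max\Bigl\{1,\ \max_i\sum_j|x_{ij}|\Bigr\}\qquad\text{and}\qquad
X>m\,2^{d+1}R^{d+1}.
\]
Their exponents need only $(npL)^{O(1)}$ bits. For $J\subseteq\{1,\dots,d\}$ put
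$x_{iJ}:=\sum_{j\in J}x_{ij}$. Let $P_1$ be the product of the positive expansions
$X+x_{iJ}$ over all $i$ and all $J$ of odd cardinality. Define $P_0$ in the same
way with even cardinality. Both have the same number of factors, so
\[
\ln(P_1/P_0)=-\sum_i\sum_J(-1)^{|J|}\ln(1+x_{iJ}/X).
\]
By inclusion and exclusion, $\sum_J(-1)^{|J|}x_{iJ}^{\,k}$ is zero for $k<d$ and
equals $(-1)^dd!\prod_jx_{ij}$ for $k=d$. The series of the logarithm now gives
\[
\bigl|\ln(P_1/P_0)-(d-1)!\,S/X^d\bigr|\le m\,2^{d+1}(R/X)^{d+1}<X^{-d}.
\]
Hence $S>0$ if and only if $P_1>P_0$. The lists of factors of $P_0$ and $P_1$ are
built in time $n^{O(\sqrt n)}(pL)^{O(1)}$.

(b) Multiplying the matrices from \cite{MV} in a balanced tree gives a formula
for $S$ of depth $O(\log^2n)$. Using $fg=((f+g)^2-(f-g)^2)/4$, rewrite it as a
formula of depth $h=O(\log^2n)$ whose operations are addition, squaring, and
scaling by $-1$ or $1/4$. Let $R\ge2$ be a power of two that bounds the absolute
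values at all its nodes. We can take $\log_2R=2^{O(h+L)}$. Put
\[
U(t):=\begin{pmatrix}1&t\\0&1\end{pmatrix},\qquad
V(t):=\begin{pmatrix}1&0\\t&1\end{pmatrix}.
\]
A \emph{word} is a product of such matrices in which every $t$ is a float. For a
digit $\lambda$, conjugation by $\operatorname{diag}(\lambda,1)$ sends $U(t)$ to
$U(\lambda t)$ and $V(t)$ to $V(t/\lambda)$. It thus maps words to words, and it
multiplies the maximum row sum norm by at most $\max\{|\lambda|,1/|\lambda|\}$.

For a node with value $f$ and a power of two $\eta\le1$, we construct a word
within $\eta$ of $U(f)$ in this norm. At a leaf we take $U(f)$ itself. At any
other node we start from words for the operands with accuracy
$\eta':=\eta^2/(128R^2)$. For a sum we concatenate them, with error at most
$5R\eta'$. For a scaling we conjugate, with error at most $4\eta'$. For a square
$f=g^2$, let $\theta:=\eta/(4R)$. Conjugating $U(-g)V(\theta)U(g)$ with
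$\lambda=-1/\theta$ gives
\[
\begin{pmatrix}1-\theta g&g^2\\-\theta^2&1+\theta g\end{pmatrix},
\]
which is within $2R\theta=\eta/2$ of $U(g^2)$. Replacing $U(g)$ by its word, and
$U(-g)$ by the conjugate of that word with $\lambda=-1$, adds an error of at most
$10R\eta'/\theta<\eta/2$.

Take $\eta=1/2$ at the root. The resulting word has length $2^{O(h)}$, and its
$(1,2)$ entry has the sign of $S$. At each level $\log_2(1/\eta)$ doubles and
increases by $O(\log R)$, so all exponents have $O(h+L)$ bits. After inserting
factors $U(0)$ and $V(0)$, the word is
\[
U(t_1)V(t_2)\cdots U(t_{2k-1})V(t_{2k})
=\begin{pmatrix}t_1&1\\1&0\end{pmatrix}\cdots
\begin{pmatrix}t_{2k}&1\\1&0\end{pmatrix}.
\]
Its $(1,2)$ entry is $D_{2k-1}$, where $D_{-1}=0$, $D_0=1$ and
$D_j=t_jD_{j-1}+D_{j-2}$. This is the determinant of the tridiagonal matrix with
diagonal $t_1,\dots,t_{2k-1}$, superdiagonal $1$ and subdiagonal $-1$. The order
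of that matrix is $2^{O(h)}=n^{O(\log n)}$. \eop

\end{document}
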